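\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\step}[1]{\par\smallskip\noindent$\rhd$ \textit{#1:}}

\title{The Exact Power of Parameter Schedules in the Ginzburg--Landau Approach to Boolean Polynomial Optimization}
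\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the damped second order system that Niu and Glowinski obtained by adding a quartic penalty to a Boolean polynomial in $n$ variables. We determine what this system can achieve when its two scalar parameters follow a schedule fixed before the polynomial is known. Schedules of polynomial size that tolerate inverse polynomial errors turn out to have exactly the power of randomized polynomial time algorithms with advice and $O(n\log n)$ bits of working memory. No feedback and no additional variable is used, and in degree at most three the penalty parameter can stay constant. In particular, one scalar function of time, common to all connected graphs on $n$ vertices, leads the system from a random starting point to a cut with the Goemans--Williamson ratio $0.878\ldots$, up to $1/n$. On Gaussian random polynomials, a schedule reaches the value attained by incremental message passing. The same conclusions hold for the Houbolt scheme with polynomially many time steps.

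\medskip\noindent\textbf{Keywords} Boolean polynomial programs $\cdot$ Heavy ball system $\cdot$ Houbolt scheme $\cdot$ Ising machines $\cdot$ Max-Cut

\smallskip\noindent\textbf{Mathematics Subject Classification} 90C09 $\cdot$ 90C27 $\cdot$ 65K05 $\cdot$ 93B05 $\cdot$ 68W25
\end{abstract}

\section{Introduction}

The minimization of a polynomial $\Pi$ over $\{\pm1\}^n$ covers a large part of combinatorial optimization \cite{BH}, and it is NP-hard already for Max-Cut \cite{Karp}. For Max-Cut, Goemans and Williamson \cite{GW} obtained the approximation ratio $\alpha_{GW}=0.878\ldots$ by semidefinite programming. This ratio is optimal under the Unique Games Conjecture \cite{KKMO}, and a recent preprint \cite{OAI} shows that any larger constant ratio is NP-hard. For Gaussian random polynomials, the benchmark is the incremental message passing method \cite{Mon,AMS}.

A different tradition lets a differential equation do the work. Niu and Glowinski \cite{NG} add to $\Pi$ a Ginzburg--Landau penalty with parameter $\varepsilon$ and a quadratic term with parameter $c$. They integrate the resulting heavy ball system from a random point and round the outcome. They test this method on random polynomials and on Max-Cut, and devote much attention to the choice of the parameters. Their theorems concern the minimizers of the penalized functional, and do not bound the value of the Boolean point that the dynamics selects. We ask how good that point can be for the best choice of the parameters as functions of time. Three lines of work bear on this question.

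First, closely related equations describe Hopfield networks \cite{HT}, coherent Ising machines \cite{CIM}, simulated bifurcation \cite{SB} and graph phase field methods \cite{KvG}. In Ising machines, $c$ corresponds to the pump, a single signal sent to all the oscillators. The design of its schedule is an active subject, see e.g.\ \cite{Zhou}. The published work known to us gives no worst case Max-Cut ratio above $1/2$ for the system of \cite{NG}, under any schedule.

Second, one can enlarge the system. A feedback variable for each oscillator improves the observed performance \cite{Leleu}. Replacing each scalar by a vector recovers the guarantees of semidefinite programming \cite{Mei,Yau}. If the vector field can be designed freely, differential equations simulate general computations \cite{SO,BGP,Bournez}. In our question the vector field is imposed, and its couplings are the unknown instance.

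Third, many identical systems can be steered by one common signal. This idea underlies globally controlled quantum computers \cite{Lloyd} and ensemble control \cite{ABS}. Lloyd and Braunstein \cite{LB} observed that linear optics and one nonlinearity generate all polynomial Hamiltonians, and Berger and Turaev \cite{BT} showed that nonlinear shears generate a dense group of Hamiltonian maps. We borrow this point of view. Density is not enough for us, however. We need polynomial cost for maps whose complexity grows with $n$, with a nonlinearity of fixed sign and a coupling that cannot be switched off.

Our method belongs to the third line and has two stages. (i) We prove that the schedule can make the system perform the step $\X\mapsto f(\X-\theta\nabla\Pi(\X))$, for \emph{any} scalar Lipschitz function $f$ acting on each coordinate, at a cost polynomial in the Lipschitz constant. (ii) We take for $f$ staircase functions, which correct errors, and use such steps to run an algorithm.

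\emph{Our contributions} are the following.
(1) Stable schedules of polynomial size, chosen independently of $\Pi$, are equivalent to randomized polynomial time algorithms with advice and $O(n\log n)$ bits of working memory (Theorem~\ref{thm:main}). In degree at most three, only $c$ needs to vary.
(2) The Houbolt scheme of \cite{NG} inherits this result with an inverse polynomial time step (Corollary~\ref{cor:houbolt}).
(3) With constant $\varepsilon$, one schedule $c(t)$ attains the ratio $\alpha_{GW}-1/n$ on all connected graphs with $n$ vertices (Theorem~\ref{thm:maxcut}). By the hardness results above, the constant is the best one can expect.
(4) On Gaussian polynomials of any fixed degree, a schedule attains the value reached in \cite{AMS} (Corollary~\ref{cor:spin}).

The exponents in our polynomial bounds are large. The results identify the limits of the approach; the schedules are not meant for practical use.

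\section{Problem Formulations}

Fix integers $d\ge2$, $b\ge1$ and rational numbers $\gamma,\varepsilon_0>0$. The dimension $n$ is assumed large. We write $\poly(\cdot)$ for a quantity bounded by a polynomial in its arguments. That polynomial may depend only on $d,b,\gamma,\varepsilon_0$ and on the algorithm or solver under discussion.

We consider the problem
\begin{equation}\label{eq:prob}
\min_{\V\in\{\pm1\}^n}\Pi(\V),\qquad \Pi\in\Pn .
\end{equation}
Here $\Pn$ is the set of connected polynomials in $n$ variables, of degree at most $d$, without constant term, whose coefficients are integers in $[-n^b,n^b]$. A polynomial is \emph{connected} if one obtains a connected graph by joining $i\ne j$ whenever $v_iv_j$ divides one of its monomials. A disconnected problem splits into independent connected ones.

With unit mass, and with $\circ$ denoting the Hadamard product, the system of \cite{NG} is
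\begin{equation}\label{eq:ode}
\left\{
\begin{aligned}
&\dot\U-\V=0,\\
&\dot\V+\gamma\V+\frac1{\varepsilon(t)}(\U\circ\U-\one)\circ\U+c(t)\U+\nabla\Pi(\U)=0,
\end{aligned}
\right.
\end{equation}
with $\U(0)=\U_0$ and $\V(0)=0$. We draw $\U_0$ uniformly from $[0,1]^n$.

A \emph{schedule} is a pair of piecewise constant functions $\varepsilon:[0,T]\to(0,\varepsilon_0]$ and $c:[0,T]\to\R$. Its \emph{size} is the largest of $T$, $\sup1/\varepsilon$, $\sup|c|$ and the number of pieces.

The \emph{defect} of an absolutely continuous path $(\U,\V)$ is the time integral of the sum of the $\|\cdot\|_\infty$ norms of the two left-hand sides in \eqref{eq:ode}. An \emph{$\eta$-solution from $\U_0$} is a path on some interval $[0,t]\subset[0,T]$, with defect at most $\eta$, such that $\|\U(0)-\U_0\|_\infty+\|\V(0)\|_\infty\le\eta$.

\begin{definition}\label{def:solver}
A \emph{stable ODE solver} consists, for each $n$, of one schedule of size $\poly(n)$ and of numbers $1/\eta_n,R_n=\poly(n)$ with the following property. For each $\Pi\in\Pn$ there are a set $\Omega\subset[0,1]^n$ of volume at least $1-1/n$ and a measurable map $\U^*:[0,1]^n\to\{\pm1\}^n$ such that, for $\U_0\in\Omega$, every $\eta_n$-solution from $\U_0$ satisfies $\|\U\|_\infty,\|\V\|_\infty\le R_n$ and, if it is defined up to time $T$,
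\[
\sign\U(T)=\U^*(\U_0).
\]
The random vector $\U^*(\U_0)$ is the \emph{output} of the solver.
\end{definition}

The a priori bound implies that the exact solution exists on $[0,T]$ for $\U_0\in\Omega$, even if the penalized functional is not coercive. The tolerance $\eta_n$ excludes constructions that rely on exponentially precise real numbers.

\begin{definition}\label{def:alg}
A \emph{linear memory algorithm} is a randomized Turing machine that runs in time $\poly(n)$, uses $O(n\log n)$ cells of work tape, and leaves a vector of $\{\pm1\}^n$ on that tape. It has read-only access to the table of coefficients of $\Pi$, and to an advice string of length $\poly(n)$ that depends only on $n$. Its \emph{symmetrization} renumbers the variables by a uniformly random permutation, runs the machine, and restores the original numbering.
\end{definition}

Such an algorithm stores $O(n)$ numbers of $O(\log n)$ bits each, the input not being counted. Symmetrization does not affect a guarantee that is independent of the numbering, such as an approximation ratio.

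\section{Maps Generated by The Parameters of System (\ref{eq:ode})}\label{sec:gates}

Put $p_i=v_i+\gamma u_i/2$, $\kappa=1/\varepsilon$ and $a=c-1/\varepsilon-\gamma^2/4$. System \eqref{eq:ode} becomes
\begin{equation}\label{eq:up}
\dot u_i=p_i-\frac\gamma2u_i,\qquad
\dot p_i=-a(t)u_i-\frac\gamma2p_i-\kappa(t)u_i^3-\partial_i\Pi(\U).
\end{equation}
The function $a$ is free, and $\kappa\ge\kappa_0:=1/\varepsilon_0$. Unless stated otherwise, we keep $\kappa=\kappa_0$. We write $z_i=(u_i,p_i)$, $\Z=(z_i)_{i=1}^n$ and $\|\Z\|=\max_i|z_i|$.

\subsection{Realizable Gates}

A \emph{gate} is a map $\Phi$ of $(\R^2)^n$ into itself, possibly depending on $\Pi$. A map of the plane is identified with the gate that applies it to every $z_i$. Gates come in families, and each has a \emph{size} $|\Phi|\ge1$. Unless specified, the size is one plus the sum of the absolute values of the parameters. All our gates are bounded and Lipschitz on $\{\|\Z\|\le R\}$, with constants $\poly(n,|\Phi|,R)$.

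\begin{definition}\label{def:real}
A family of gates is \emph{realizable} if, for each member $\Phi$, each $R\ge1$ and each $e\in(0,1)$, there is a schedule independent of $\Pi$, of size at most $B=\poly(n,|\Phi|,R,1/e)$, with the following property. For every $\Pi\in\Pn$, every path with $\|\Z(0)\|\le R$ and defect at most $1/B$ stays in $\{\|\Z\|\le B\}$ and, at the end of the schedule, lies within $e$ of $\Phi(\Z(0))$.
\end{definition}

We use two rules repeatedly.

\emph{Approximation.} If, for all $R$ and $e$, a realizable gate of size $\poly(n,|\Phi|,R,1/e)$ is within $e$ of $\Phi$ on the ball of radius $R$, then $\Phi$ is realizable.

\emph{Composition.} Let $\Z^*_j=\Phi_j\cdots\Phi_1(\Z_0)$ for $0\le j\le N$. Suppose that all the partial compositions $\Phi_j\cdots\Phi_{i+1}$ are $\Lambda$-Lipschitz, with $\Lambda\ge1$, on a ball containing the unit neighborhoods of the points $\Z_j^*$. Suppose also that $\|\Z_j-\Phi_j(\Z_{j-1})\|\le e$ whenever $\Z_{j-1}$ lies in this ball, and that $N\Lambda e\le1$. Then
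\begin{equation}\label{eq:fan}
\|\Z_j-\Z^*_j\|\le j\Lambda e .
\end{equation}
This follows by induction from the identity
\[
\Z_j-\Z^*_j=\sum_{i=1}^j\big[\Phi_j\cdots\Phi_{i+1}(\Z_i)-\Phi_j\cdots\Phi_{i+1}(\Phi_i(\Z_{i-1}))\big].
\]
In particular, a composition of a bounded number of realizable gates is realizable.

In the proofs of this section, $O(\cdot)$ hides a factor $\poly(n,|\Phi|,R)$, where $\Phi$ is the gate being built. Each construction has an auxiliary parameter, which is taken polynomially large or small and does not enter this factor. Estimates for \eqref{eq:up} come from the variation of constants formula, with the last two terms treated as a forcing. We apply the formula until $\U$ leaves a ball slightly larger than the predicted one, and the estimate then shows that this does not happen. The defect enters the same formula with a polynomial factor. It is chosen last, and we omit it from the notation.

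\begin{lemma}\label{lem:global}
The linear maps $z\mapsto Sz$ with $0\le\det S\le1$, and the maps
\[
(u,p)\mapsto(u,p-\beta u^3),\qquad\beta\ge0,
\]
are realizable. If $d\le3$, this can be done with $\varepsilon\equiv\varepsilon_0$.
\end{lemma}

\begin{proof}
\step{The maps $D_\lambda=\diag(\lambda,1/\lambda)$, of size $\lambda+1/\lambda$}
Let $\omega$ be large and $\omega'=\omega/\lambda$. Hold $a=\omega^2$ for a time $\pi/(2\omega)$, then $a=\omega'^2$ for a time $3\pi/(2\omega')$. Apart from the scalar factor $e^{-\gamma t/2}$, the linear part of \eqref{eq:up} acts by
\[
(u,p)\mapsto(p/\omega,-\omega u)\mapsto(\lambda u,p/\lambda).
\]
The position is $O(1)$ throughout this motion. A unit change of $p$ at any intermediate time changes the later states by $O(1)$. The forcing is $O(1)$ and the total time is $O(1/\omega)$, so the error is $O(1/\omega)$.

\step{A rotation multiplied by $\rho\in(0,1]$, of size $1/\rho$}
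Let $\lambda$ be small. Apply $D_\lambda$, hold $a=\lambda^{-4}$ for a time $t$, and apply $D_{1/\lambda}$. During the middle stage, $(\hat u,\hat p)=(u/\lambda,\lambda p)$ satisfies
\[
\frac{d\hat u}{dt}=\lambda^{-2}\hat p-\frac\gamma2\hat u,\qquad
\frac{d\hat p}{dt}=-\lambda^{-2}\hat u-\frac\gamma2\hat p+O(\lambda).
\]
The result is $e^{-\gamma t/2}$ times the rotation of angle $-t/\lambda^2$, up to $O(\lambda t)$. Let $t_0=(2/\gamma)\log(1/\rho)$, and choose $t\in[t_0,t_0+2\pi\lambda^2]$ giving the required angle. The error is $O(\lambda)$.

\step{General linear maps}
By approximation, we may assume that both singular values of $S$ are at least inverse polynomial. The singular value decomposition then writes $S$ as $\sqrt{\det S}$ times a product of two rotations and one $D_\lambda$.

\step{The cubic maps}
Hold $a=0$ and $\kappa=\kappa_0+\beta/\Delta$ for a short time $\Delta$. Then $p=O(1)$, $u$ moves by $O(\Delta)$, and $p$ changes by $-\beta u^3+O(\Delta)$.

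If $d\le3$, proceed instead as follows. For large $K$, apply $D_K$, hold $a=0$ and $\kappa=\kappa_0$ for a time $\beta/(\kappa_0K^4)$, and apply $D_{1/K}$. In the variables $(\hat u,\hat p)=(u/K,Kp)$ we have
\[
\frac{d\hat u}{dt}=K^{-2}\hat p-\frac\gamma2\hat u,\qquad
\frac{d\hat p}{dt}=-\frac\gamma2\hat p-\kappa_0K^4\hat u^3+O(K^d).
\]
This gives the required map up to $O(K^{d-4})=O(1/K)$.
\end{proof}

\subsection{Gates in Local Coordinates}

The gates of Lemma~\ref{lem:global} are odd, and their cubic term has a fixed sign. Both restrictions disappear if all the oscillators stay near a common nonzero point. For a small $\sigma>0$, we introduce the coordinates $w=(x,y)$ given by
\begin{equation}\label{eq:chart}
(u,p)=(\sigma x,\;1+\sigma y).
\end{equation}
A family of gates is \emph{locally realizable} if Definition~\ref{def:real} holds in these coordinates for every $\sigma\le\sigma_0$, where $1/\sigma_0=\poly(n,|\Phi|,R,1/e)$, and now with $B=\poly(1/\sigma)$. The two rules remain valid, since one $\sigma$ can serve all the gates of a composition. We call $(x,y)\mapsto(x,y+f(x))$ the \emph{kick by $f$}.

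\begin{lemma}\label{lem:local}
The following gates are locally realizable: the affine maps whose linear part has determinant in $[0,1]$; the kicks by $\beta x^3$ for $\beta\in\R$; and
\begin{equation}\label{eq:gradkick}
(\X,\Y)\mapsto(\X,\Y-\nabla\Pi(\X)).
\end{equation}
\end{lemma}

\begin{proof}
\step{First gates}
Each map on the left below is realizable by Lemma~\ref{lem:global}. Its expression in the coordinates \eqref{eq:chart} is on the right.
\[
\begin{array}{lll}
(u,\;p+\beta u)&(x,\;y+\beta x)&\beta\in\R,\\[2pt]
(\rho u,\;p)&(\rho x,\;y)&0\le\rho\le1,\\[2pt]
(u,\;p-\beta\sigma^{-2}u^3)&(x,\;y-\beta x^3)&\beta\ge0,\\[2pt]
(u+\sigma\beta p,\;p)&(x+\beta,\;y)+O(\sigma)&\beta\in\R,\\[2pt]
(u/(1+\sigma\beta),\;(1+\sigma\beta)p)\qquad&(x,\;y+\beta)+O(\sigma)&\beta\in\R,\\[2pt]
(u+\tfrac12(p^3-p),\;p)&(x+y,\;y)+O(\sigma).\qquad&
\end{array}
\]
For the last line, note that $(u,p)\mapsto(u+p^3/2,p)$ is the conjugate of $(u,p)\mapsto(u,p-u^3/2)$ by a quarter turn.

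\step{Affine maps}
The first and last lines give
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
We thus have $J^{-1}=J^3$ and, by conjugation, all upper shears. If $\det S=1$ and $S_{21}\neq0$, then
\[
S=\begin{pmatrix}1&(S_{11}-1)/S_{21}\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\S_{21}&1\end{pmatrix}
\begin{pmatrix}1&(S_{22}-1)/S_{21}\\0&1\end{pmatrix}.
\]
Replacing $S$ by $JS$ if necessary, we have $|S_{21}|\ge1/(2\|S\|)$, so the factors have polynomial size. The second line of the table, the translations and the approximation rule give the other affine maps.

\step{Quadratic kicks}
Given $\beta$, choose $K$ with $|K|$ large and $\beta/K\le0$. Conjugating the kick by $\beta x^3/(3K)$ with a translation gives the kick by $\beta(x+K)^3/(3K)$. Removing its affine part leaves the kick by $\beta x^2+O(1/|K|)$.

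\step{Cubic kicks of either sign}
Kick by $Kx^2$, apply the shear $x\mapsto x-\beta y/(2K^2)$, and kick by $-Kx^2$. The image of $(x,y)$ is
\[
x'=x-\frac{\beta x^2}{2K}+O(K^{-2}),\qquad
y'=y+K(x^2-x'^2)=y+\beta x^3+O(1/K).
\]

\step{The gate \eqref{eq:gradkick}}
Apply $D_{1/\sigma}$ to $(u,p)$, which gives $(u_i,p_i)=(x_i,\sigma+\sigma^2y_i)$. Hold $a=0$ for a time $\sigma^2$. By \eqref{eq:up}, the new state is
\[
u_i=x_i+O(\sigma^2),\qquad
p_i=\sigma+\sigma^2\big(y_i-\kappa_0x_i^3-\partial_i\Pi(\X)\big)+O(\sigma^3).
\]
Apply $D_\sigma$, then kick by $\kappa_0x^3$. The result is \eqref{eq:gradkick} up to $O(\sigma)$.
\end{proof}

\subsection{A Splitting Step with An Arbitrary Nonlinearity}

The next lemma is the central one. Building $f$ from polynomials of increasing degree would nest the approximation rule an unbounded number of times, and the polynomial bound would be lost. We obtain all frequencies at bounded depth from a twist map, whose derivative grows only linearly in time.

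\begin{lemma}\label{lem:kick}
The kicks by Lipschitz functions $f:\R\to\R$, with size $1+|f(0)|+\operatorname{Lip}f$, are locally realizable.
\end{lemma}

\begin{proof}
\step{Twist maps}
Write $\zeta=x+iy$ and $T_t(\zeta)=e^{-it|\zeta|^2}\zeta$ for $t\in\R$. The kick by $-\beta x^3$, conjugated by the rotation of angle $\phi$, is
\[
\zeta\mapsto\zeta-i\beta e^{i\phi}\big(\operatorname{Re}(e^{-i\phi}\zeta)\big)^3 .
\]
Expanding the cube gives
\[
\sum_{\phi\in\{0,\pi/3,2\pi/3\}}e^{i\phi}\big(\operatorname{Re}(e^{-i\phi}\zeta)\big)^3=\frac98|\zeta|^2\zeta .
\]
For $\beta=8h/9$, the composition of these three maps is therefore $T_h+O(h^2)$. The maps $T_s$ form a group, preserve $|\zeta|$, and have Lipschitz constant at most $1+2|s|R^2$ on $\{|\zeta|\le R\}$. By \eqref{eq:fan}, $N$ steps with $h=t/N$, each realized with accuracy $N^{-2}$, give $T_t$ up to $O(1/N)$. Hence the maps $T_t$ are locally realizable.

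\step{Kicks by $\beta\cos(\omega x+\phi)$, of size $1+|\beta|+\omega+1/\omega$}
For large $K$, put
\[
\zeta=K+x+iy,\qquad t=\frac{\omega}{2K},\qquad \mu=\frac{\beta}{\omega K}e^{i(\phi-tK^2)} .
\]
After the translation by $K$, apply $T_t$, the translation by $\mu$, and $T_{-t}$. With $\nu=\mu e^{it|\zeta|^2}$, the image of $\zeta$ is exactly
\begin{equation}\label{eq:echo}
(\zeta+\nu)\exp\big(it(|\zeta+\nu|^2-|\zeta|^2)\big).
\end{equation}
Since $t|\zeta|^2=tK^2+\omega x+O(1/K)$, we have
\[
\nu=\frac{\beta}{\omega K}e^{i(\omega x+\phi)}+O(K^{-2}),\qquad
t\big(|\zeta+\nu|^2-|\zeta|^2\big)=\frac\beta K\cos(\omega x+\phi)+O(K^{-2}).
\]
Thus \eqref{eq:echo} equals $\zeta+i\beta\cos(\omega x+\phi)+O(1/K)$. It remains to translate by $-K$.

\step{General kicks}
Extend $f|_{[-R,R]}$ by reflection to a Lipschitz function of period $4R$. A Fej\'er mean approximates it within $e$ by a constant and a sum of cosines. The number and the sizes of the terms are $\poly(|\Phi|,R,1/e)$. Apply the corresponding kicks one after another. Each partial composition is the kick by a partial sum, so its displacement and its Lipschitz constant are polynomially bounded. We conclude by \eqref{eq:fan}.
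\end{proof}

\begin{proposition}\label{prop:step}
For Lipschitz functions $f$ acting on each coordinate and $\theta\in[0,1]$, the gates $(\X,\Y)\mapsto(f(\Y),0)$ and
\begin{equation}\label{eq:step}
\boxed{(\X,\Y)\mapsto\big(f(\X+\theta\Y-\theta\nabla\Pi(\X)),\;0\big)}
\end{equation}
are locally realizable, with size $1+|f(0)|+\operatorname{Lip}f$. If $d\le3$, this can be done with $\varepsilon\equiv\varepsilon_0$.
\end{proposition}

\begin{proof}
For \eqref{eq:step}, apply in turn \eqref{eq:gradkick}, the map $(x,y)\mapsto(x+\theta y,0)$, the kick by $f$, and the map $(x,y)\mapsto(y,0)$. For the other gate, replace the first two maps by $(x,y)\mapsto(y,0)$. The parameter $\varepsilon$ was varied only in Lemma~\ref{lem:global}.
\end{proof}

\section{Finite State Programs Driven by The Gradient}

Let $G=\poly(n)$ be an integer bounding all $|\partial_i\Pi|$ on $\{0,\dots,d\}^n$, for all $\Pi\in\Pn$. These derivatives are integers. A \emph{program} has a state set $\mathcal S=\{1,\dots,M\}$, maps
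\[
q_k:\mathcal S\to\{0,\dots,d\},\qquad h_k:\mathcal S\times\{-G,\dots,G\}\to\mathcal S\qquad(1\le k\le L),
\]
and an output map $o:\mathcal S\to\{\pm1\}$. Each variable $i$ has a state $s_i$. In round $k$, all the states are updated simultaneously by
\begin{equation}\label{eq:round}
s_i\leftarrow h_k\big(s_i,\;\partial_i\Pi(q_k(s_1),\dots,q_k(s_n))\big).
\end{equation}
We call $q_k(s_i)$ the \emph{query} of variable $i$. After $L$ rounds, the output is $(o(s_i))_{i=1}^n$.

The initial states are independent and uniform in $\{1,\dots,M_0\}\subset\mathcal S$, where $M_0=n^32^r$. We read an initial state as a \emph{label} in $\{1,\dots,n^3\}$ together with $r$ random bits.

To work with these bits only, we use a theorem of Nisan and Zuckerman \cite{NZ}. It states that a randomized computation with space $S$ and time $\poly(S)$ can be simulated with $O(S)$ random bits, space $O(S)$ and time $\poly(S)$, with an error at most $2^{-\sqrt S}$ in total variation for large $S$. The idea of spreading a work tape over agents with $O(\log n)$ bits each comes from Guerraoui and Ruppert \cite{GR}.

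\begin{proposition}\label{prop:program}
For every linear memory algorithm $\A$ there is a program with $M,L=\poly(n)$ whose output, for each $\Pi\in\Pn$, is within $1/n$ in total variation of the output of the symmetrization of $\A$.
\end{proposition}

\begin{proof}
The labels are distinct with probability at least $1-1/(2n)$, and we assume that they are. The bound on $M$ lets each variable keep $O(\log n)$ bits. Since the maps may depend on $k$, any fixed loop of polynomial length can be written out round by round.

\step{Reading a coefficient}
Let $\mathfrak m$ be a monomial of degree at most $d$ in indeterminates indexed by labels, and let $\ell$ be a label occurring in $\mathfrak m$. Run through the at most $(d+1)^d$ assignments of values in $\{0,\dots,d\}$ to the labels of $\mathfrak m$. A variable carrying one of these labels queries the assigned value, and all other variables query $0$. The variable with label $\ell$ records the derivatives that it receives.

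By interpolation, this variable finds the coefficient of $\mathfrak m/v_\ell$ in the sampled polynomial, and hence the coefficient of $\mathfrak m$ in $\Pi$. The result is $0$ if another label $\ell'$ of $\mathfrak m$ is unused, or if its owner always queries $0$. Indeed, the sampled polynomial then does not depend on $v_{\ell'}$.

\step{Broadcasting}
Suppose that each variable holds a bit. For each triple $(\mathfrak m,\ell,\ell')$ as above, perform this reading, with the owner of $\ell'$ always querying $0$ unless its bit is $1$. The owner of $\ell$ sets its own bit to $1$ if the result is nonzero. One sweep over all the triples passes every $1$ to the neighboring variables, and creates no $1$ if there was none. As $\Pi$ is connected, after $n$ sweeps every variable knows the logical OR of the original bits. Repeating this procedure, one variable can send $O(\log n)$ bits to all the others.

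\step{Numbering the variables}
For $\ell=1,\dots,n^3$, compute the OR of the bits ``my label is $\ell$''. By counting, each variable learns the rank of its label. The ranks form a uniformly random permutation, independent of the $nr$ random bits.

\step{Running the machine}
By \cite{NZ}, for a suitable $r=O(\log n)$ we may assume that $\A$ is deterministic once $nr$ random bits are written on its work tape. Split the tape into $n$ blocks of $O(\log n)$ cells, each starting with $r$ of these bits, and give block $j$ to the variable of rank $j$. Every variable also keeps a copy of the control state and of the head positions.

To simulate one step, the owner of the scanned work cell broadcasts its content. The scanned input symbol belongs to the coefficient of a monomial involving at most $d$ ranks. The variables with these ranks broadcast their labels. The program then reads all monomials in the labels; one variable of the relevant monomial keeps its coefficient and broadcasts it. The advice string is built into the maps $h_k$. All variables can now carry out the transition.

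We may arrange that the machine leaves the $j$th output sign in block $j$, and this defines $o$. The total error is at most $1/(2n)+2^{-\sqrt n}\le1/n$.
\end{proof}

\section{On The Choice of The Schedule}

\subsection{The Equivalence Theorem}

\begin{theorem}\label{thm:main}
\textup{(i)} For every linear memory algorithm $\A$ there is a stable ODE solver whose output, for each $\Pi\in\Pn$, is within $1/n$ in total variation of the output of the symmetrization of $\A$. This solver has the following additional properties.
\begin{itemize}
\item The set $\Omega$ does not depend on $\Pi$, and the $\eta_n$-solutions from $\U_0\in\Omega$ satisfy $\|\U(T)-\U^*(\U_0)\|_\infty\le1/n$.
\item If $d\le3$, then $\varepsilon\equiv\varepsilon_0$.
\item If $\A$ uses no advice, the schedule can be computed in time $\poly(n)$.
\end{itemize}
\textup{(ii)} Conversely, for every stable ODE solver there is a linear memory algorithm whose output, for each $\Pi\in\Pn$, is within $1/n$ in total variation of the output of the solver.
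\end{theorem}

\begin{proof}
For (i), take the program given by Proposition~\ref{prop:program}.

\step{Simulating one round}
Let $\Lambda=\poly(n)$, $\Lambda\ge1$, be a Lipschitz constant of $\nabla\Pi$ on $[-1,d+1]^n$ for the norm $\|\cdot\|_\infty$, valid for all $\Pi\in\Pn$. Put
\[
\theta=\frac1{12\Lambda(2G+1)M},\qquad e=\min\Big\{\frac\theta{12},\frac1{2n}\Big\},\qquad
\pi_k(s)=q_k(s)+\theta(2G+1)s,
\]
and $\pi_{L+1}=o$. Before round $k$, we maintain
\begin{equation}\label{eq:inv}
|x_i-\pi_k(s_i)|\le e,\qquad|y_i|\le e,\qquad i=1,\dots,n.
\end{equation}
Let $g_i$ be the integer received by variable $i$ in \eqref{eq:round}. By \eqref{eq:inv}, we have $|\partial_i\Pi(\X)-g_i|\le1/12+\Lambda e\le1/6$. Therefore $x_i+\theta y_i-\theta\partial_i\Pi(\X)$ is within $\theta/3$ of
\begin{equation}\label{eq:points}
q_k(s_i)+\theta\big((2G+1)s_i-g_i\big).
\end{equation}
The integers $(2G+1)s-g$ are distinct for distinct pairs $(s,g)$, and the second term in \eqref{eq:points} lies in $(0,1/6]$. So the points \eqref{eq:points} belonging to distinct pairs are at least $\theta$ apart.

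Let $f_k$ equal $\pi_{k+1}(h_k(s,g))$ on the $\theta/3$-neighborhood of the point belonging to $(s,g)$. Interpolate linearly between these neighborhoods, and extend by constants. Then $f_k$ has size $\poly(n)$. The gate \eqref{eq:step} with $f=f_k$, realized with accuracy $e$, gives \eqref{eq:inv} for $k+1$. In particular, errors do not accumulate from round to round.

\step{The initial set}
Divide $[0,1]$ into $M_0$ equal cells, and let the initial state $s_i$ be the index of the cell containing the $i$th coordinate of $\U_0$. Let $\U^*(\U_0)$ be the resulting output of the program. By Proposition~\ref{prop:program}, it has the required law.

Put $\delta=1/(4n^2M_0)$, and trim each cell by $\delta$ at both ends. Let $\Omega$ be the set of points whose coordinates lie in trimmed cells and have distinct labels. Its volume is at least $1-2\delta M_0n-1/(2n)=1-1/n$.

\step{Entering the local coordinates}
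We take $\sigma=2^{-j}$, with $j$ to be fixed below. A linear gate first sets $p_i=0$. Let $\psi(u)=(5u-u^3)/4$. The gate $(u,p)\mapsto(\psi(u)+p,0)$ is realizable by Lemma~\ref{lem:global}, being a cubic map followed by a linear map of determinant $0$. Apply it $j$ times, and then apply the quarter turn $(u,p)\mapsto(-p,u)$. In the coordinates \eqref{eq:chart}, an initial position $u\in[0,1]$ is sent to
\[
(x,y)=(0,-\chi(u)),\qquad \chi(u)=2^j\big(1-\psi^{j}(u)\big),
\]
where $\psi^j$ is the $j$th iterate. Since $\psi$ maps $[0,1]$ into itself, small errors grow by at most a constant factor per iteration, hence by $\poly(1/\sigma)$ in total. This stage can therefore be performed with accuracy $\delta/2$ in $(x,y)$, by a schedule of size $\poly(n,1/\sigma)$.

We need bounds on $\chi$ that do not depend on $j$. On $[0,1]$ we have $\psi'\ge1/2$, so $\chi'\le-1$. Moreover, for $0<u<1$,
\[
\frac{2(1-\psi(u))}{1-u}=1+\frac{(1-u)(2+u)}2\le\Big(1+\frac{1-u}4\Big)^6\le\Big(\frac{\psi(u)}u\Big)^6 .
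\]
Multiplying along the orbit gives $0\le\chi(u)\le u^{-6}$. Thus $-\chi$ sends the trimmed cells to intervals of $[-\delta^{-6},0]$ that are at least $2\delta$ apart.

Let $f_0$ equal $\pi_1(s)$ on the $\delta/2$-neighborhood of the image of cell $s$, and interpolate as before. The size of $f_0$ is $\poly(n)$, uniformly in $j$. The gate $(\X,\Y)\mapsto(f_0(\Y),0)$, realized with accuracy $e$, gives \eqref{eq:inv} for $k=1$.

\step{Fixing the parameters}
The $L+1$ local gates above have sizes, radii and inverse accuracies $\poly(n)$, with bounds independent of $\sigma$. By Proposition~\ref{prop:step}, one value $\sigma=2^{-j}$ with $1/\sigma=\poly(n)$ suits all of them. After the last round, we apply $D_{1/\sigma}$ with accuracy $1/(2n)$. This gives $u_i=x_i$ up to $1/(2n)$, whence $\|\U(T)-\U^*(\U_0)\|_\infty\le1/n$.

The whole schedule consists of polynomially many parts of polynomial size. Each part keeps the state polynomially bounded and tolerates an inverse polynomial defect. The first part also tolerates an inverse polynomial initial error. This provides $R_n$ and $\eta_n$. If $d\le3$, no part changes $\varepsilon$.

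Without advice, the tables $q_k$ and $h_k$ can be computed in polynomial time. The formulas of Section~\ref{sec:gates} need only be evaluated to inverse polynomial accuracy, since a small change in the values or switching times of a schedule adds a small defect. This proves (i).

\step{The converse}
Draw $\U_0$ to precision $\eta_n$, and run the explicit Euler scheme for \eqref{eq:ode} with step $\tau$, rounding all values to precision $\tau^2$. The values of the schedule on the time grid are supplied as advice.

Suppose that the iterates up to step $k$ are bounded by $R_n$, and consider their piecewise linear interpolant up to step $k+1$. Its residual is at most $\tau\poly(n)$ on steps without a switching time, and at most $\poly(n)$ on the other steps, of which there are polynomially many. Its defect is thus at most $\tau\poly(n)\le\eta_n$, for a suitable $1/\tau=\poly(n)$. By Definition~\ref{def:solver}, iterate $k+1$ is also bounded by $R_n$ when $\U_0\in\Omega$.

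By induction, the interpolant is an $\eta_n$-solution on $[0,T]$, and its final signs are $\U^*(\U_0)$. The scheme stores $O(n)$ numbers of $O(\log n)$ bits, and it evaluates $\nabla\Pi$ by scanning the input.
\end{proof}

\subsection{The Houbolt Scheme}

The Houbolt scheme of \cite{NG}, with $\varepsilon$ and $c$ evaluated at time $(k+1)\tau$, reads
\begin{equation}\label{eq:houbolt}
\begin{aligned}
&\frac{2\U^{k+1}-5\U^k+4\U^{k-1}-\U^{k-2}}{\tau^2}+\gamma\,\frac{3\U^{k+1}-4\U^k+\U^{k-1}}{2\tau}\\
&\quad+\frac1\varepsilon(\U^{k+1}\circ\U^{k+1}-\one)\circ\U^{k+1}+c\,(2\U^k-\U^{k-1})+\nabla\Pi(2\U^k-\U^{k-1})=0 .
\end{aligned}
\end{equation}
We start it from $\U^{-2}=\U^{-1}=\U^0=\U_0$. Each step solves $n$ scalar cubic equations, which have unique real roots when $\tau^2\le2\varepsilon$.

\begin{corollary}\label{cor:houbolt}
For every stable ODE solver there is $N=\poly(n)$ such that scheme \eqref{eq:houbolt} with $\tau=T/N$ satisfies $\sign\U^N=\U^*(\U_0)$ for all $\Pi\in\Pn$ and $\U_0\in\Omega$.
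\end{corollary}

\begin{proof}
Put $\D^k=(\U^k-\U^{k-1})/\tau$, $\E^k=\D^k-\D^{k-1}$ and $\V^k=\D^k+\E^k$. The first term of \eqref{eq:houbolt} equals
\[
\frac{\V^{k+1}-\V^k}\tau=\frac{2\E^{k+1}-\E^k}\tau,
\]
and the second equals $\gamma(\D^{k+1}+\E^{k+1}/2)$. Let $B=\poly(n)$ bound the sum of all the terms except the first, whenever $\U^k,\V^k$ are bounded by $R_n$ and $\E^k,\E^{k+1},\tau$ are bounded by $1$. Take $\tau\le1/B$ with $\tau^2\le2\inf\varepsilon$.

Suppose that $\U^k,\V^k$ are bounded by $R_n$ and that $\|\E^k\|_\infty\le\tau B$. The $i$th equation is then a fixed point equation, for the $i$th coordinate of $\E^{k+1}$, given by a continuous map of $[-\tau B,\tau B]$ into itself. Its unique root lies in that interval, so $\|\E^{k+1}\|_\infty\le\tau B$.

It follows that the piecewise linear interpolant of $(\U^k,\V^k)$ satisfies the same residual bounds as the Euler interpolant above. The same induction shows that it is an $\eta_n$-solution on $[0,T]$, for a suitable $1/\tau=\poly(n)$.
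\end{proof}

\section{Guarantees for Max-Cut and for Random Polynomials}

\subsection{Max-Cut}

For a connected graph with integer weights $0\le w_{ij}\le n^b$, let $\Pi(\V)=\sum_{i<j}w_{ij}v_iv_j$ and $W=\sum_{i<j}w_{ij}$. The cut defined by $\V\in\{\pm1\}^n$ has weight $(W-\Pi(\V))/2$. We denote the largest weight of a cut by $\mathrm{OPT}$.

\begin{theorem}\label{thm:maxcut}
Let $\varepsilon\equiv\varepsilon_0$. For each large $n$ there is a schedule $c(t)$ of polynomial size, computable in polynomial time, with the following property. For every such graph on $n$ vertices, with probability at least $1-3/n$ over $\U_0$, the solution of \eqref{eq:ode} defines a cut $\sign\U(T)$ of weight at least
\[
\Big(\alpha_{GW}-\frac1n\Big)\mathrm{OPT}.
\]
The same holds for the Houbolt scheme with polynomially many steps.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:houbolt}, it suffices to give a linear memory algorithm without advice that finds such a cut with probability at least $1-1/n$. We use the sampling version of the Frank--Wolfe method due to Shinde, Narayanan and Saunderson \cite{SNS}, which builds on \cite{Hazan}. We recall it in order to check that $O(\log n)$ bits per number suffice.

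\step{The relaxation}
Write $\Pi(\V)=\langle A,\V\V^\top\rangle$ with $A$ symmetric. On $\{C\succeq0:\operatorname{tr}C=n\}$, consider the convex function
\[
F(C)=\langle A,C\rangle+K\|\diag C-\one\|_2^2 .
\]
Starting from $C_0=I$, set $C_{t+1}=(1-\alpha_t)C_t+\alpha_t\Y_t\Y_t^\top$ with $\alpha_t=2/(t+2)$. Here $\Y_t$ minimizes $\Y^\top\nabla F(C_t)\Y$ over $\|\Y\|_2^2=n$, up to an additive error $\delta$. The gaps $\Delta_t=F(C_t)-\min F$ satisfy
\[
\Delta_{t+1}\le(1-\alpha_t)\Delta_t+\alpha_t\delta+2Kn^2\alpha_t^2,
\]
so $\Delta_t\le\delta+8Kn^2/(t+2)$ for $t\ge1$.

Take $\delta=1/(4n)$. After $\poly(n,K)$ steps we have $F(C_t)\le\min_{\{\pm1\}^n}\Pi+1/(2n)$. In particular, $K\|\diag C_t-\one\|_2^2\le2n\|A\|+1$. For a large enough $K=\poly(n)$, the matrix $\hat C$ obtained by rescaling $C_t$ to unit diagonal therefore satisfies
\[
\langle A,\hat C\rangle\le\min_{\{\pm1\}^n}\Pi+\frac1n .
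\]

\step{Memory}
The gradient $\nabla F(C_t)$ depends only on $A$ and $\diag C_t$. We store this diagonal and the vector
\[
\X_{t+1}=\sqrt{1-\alpha_t}\,\X_t+\sqrt{\alpha_t}\,g_t\Y_t,
\]
where the $g_t$ are independent standard Gaussian numbers. The $\Y_t$ are computed deterministically, so $\X_t$ is Gaussian with covariance $C_t$ for $t\ge1$. Rounding errors in these two recursions accumulate at most additively.

To find $\Y_t$, run the normalized power method from each coordinate vector, and keep the iterate with the best Rayleigh quotient. We apply it to $Q=sI-\nabla F(C_t)$, with $s=\poly(n)$ chosen so that $Q\succeq I$. Let $\lambda$ be the largest eigenvalue of $Q$. One starting vector has a component at least $n^{-1/2}$ along a corresponding unit eigenvector. At a unit iterate $\V$, this component is multiplied by $\lambda/\|Q\V\|_2$, up to the rounding error.

Fix $\delta'\in(0,1)$, and keep the rounding errors below $\delta'/(4\sqrt n)$. As long as $\|Q\V\|_2\le\lambda/(1+\delta')$, the component grows by a factor at least $1+\delta'/2$. Within $O(\log n/\delta')$ steps we thus meet an iterate with
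\[
\V^\top Q\V\ge\|Q\V\|_2^2/\lambda\ge\lambda/(1+\delta')^2 .
\]
An inverse polynomial $\delta'$ gives the accuracy $\delta$. Hence $O(\log n)$ bits per number are enough.

\step{Rounding}
By \cite{GW}, the expected weight of the cut $\sign\X_t$ is at least
\[
\alpha_{GW}\,\frac{W-\langle A,\hat C\rangle}2\ge\Big(\alpha_{GW}-\frac1{2n}\Big)\mathrm{OPT}.
\]
Each coordinate of $\X_t$ has variance close to $1$. With a suitable inverse polynomial precision, the law of the signs therefore changes by at most $1/(4n)$. Since no cut exceeds $\mathrm{OPT}$, one run reaches $(\alpha_{GW}-1/n)\mathrm{OPT}$ with probability at least $1/(4n)$. The best of $n^2$ runs fails with probability at most $e^{-n/4}\le1/n$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}(ii), a stable ODE solver with a constant ratio above $\alpha_{GW}$ would give a randomized polynomial time algorithm with advice having that ratio. By \cite{OAI}, or by \cite{KKMO} under the Unique Games Conjecture, this would imply $\mathrm{NP}\subset\mathrm{P/poly}$.
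\end{remark}

\begin{remark}
An unconditional limitation would be hard to prove. If every NP problem could be decided in logarithmic space with advice, a linear memory algorithm could find a maximum cut one sign at a time. By Theorem~\ref{thm:main}(i), showing that no stable ODE solver finds maximum cuts with high probability would thus prove $\mathrm{NP}\not\subset\mathrm{L/poly}$.
\end{remark}

\subsection{Random Polynomials}

Let $\xi(t)=\sum_{k=2}^dc_k^2t^k$ be nonzero, and let $H$ be the centered Gaussian polynomial on $\R^n$ with covariance
\[
\mathbb E\,H(\V)H(\V')=n\,\xi(\langle\V,\V'\rangle/n).
\]
Denote by $\mathrm{ALG}(\xi)$ the infimum of the extended Parisi functional of \cite{AMS}, and assume as in that paper that the infimum is attained.

El Alaoui, Montanari and Sellke \cite{AMS} prove that, for each $\delta>0$, an algorithm of the following form finds $\V\in\{\pm1\}^n$ with $H(\V)\ge(\mathrm{ALG}(\xi)-\delta)n$, with probability tending to $1$. It performs a number of iterations independent of $n$. Each iteration evaluates $\nabla H$ once and applies fixed functions, coordinate by coordinate, to the previous iterates. The local Lipschitz constants of these functions grow at most polynomially. The last iterate is clipped to $[-1,1]^n$ and rounded one coordinate at a time, without decreasing the multilinear part of $H$. Under their no overlap gap hypothesis, $\mathrm{ALG}(\xi)$ is the limit of $\max_{\{\pm1\}^n}H/n$.

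\begin{corollary}\label{cor:spin}
Let $\delta>0$ and let $b$ be large enough. Let $\Pi$ be obtained from $-n^{b-1}H$ by rounding each coefficient to the nearest integer. There is a stable ODE solver, independent of $H$, such that
\[
H(\sign\U(T))\ge(\mathrm{ALG}(\xi)-\delta)\,n
\]
with probability tending to $1$ over $H$ and $\U_0$.
\end{corollary}

\begin{proof}
With probability tending to $1$, all the coefficients of $H$ lie in $[-1,1]$. Fix $k$ with $c_k\ne0$. For large $b$, with probability tending to $1$, no coefficient of degree $k$ is rounded to $0$. Hence $\Pi\in\Pn$.

Apply the algorithm above with $\delta/2$. It stores a bounded number of vectors. Its iterates are polynomially bounded, and its bounded number of iterations amplifies errors by a polynomial factor. For large $b$, the clipped vector can therefore be computed from $\Pi$ within $n^{-2d}$ in each coordinate, with $O(\log n)$ bits per number. The fixed functions are tabulated in the advice.

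The sequential rounding can also be done from $\Pi$, and these approximations cost $o(n)$ in the multilinear part of $H$. We thus have a linear memory algorithm with the stated guarantee. The law of $H$ is invariant under renumbering, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion and Perspective}

We have identified what parameter tuning can achieve for the second order Ginzburg--Landau system. With a stable schedule of polynomial size, chosen without seeing the instance, the system does whatever a polynomial time algorithm with $O(n)$ words of memory can do, and nothing more. The two kinds of test problems considered in \cite{NG}, Max-Cut and random polynomials (here with Gaussian coefficients), thereby receive the guarantees of semidefinite programming and of message passing. These guarantees carry over to the Houbolt scheme.

Several questions remain. First, our schedules are strongly oscillatory, and it would be useful to know the smallest amplitude and duration that still give the ratio $\alpha_{GW}-\delta$. Second, we do not know whether $\varepsilon$ can be kept constant when $d\ge4$. Third, the proof uses inertia to steer the oscillators and constant friction to erase errors. It does not cover the first order flow behind the Lie scheme, the undamped system, or the damping $3/t$. It would be interesting to know whether any of these is strictly weaker.

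\end{document}
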